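\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\busy}{\mathrm{busy}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\dn}{\mathrm{dn}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Relaxation Times for Reversible Multi-Channel Multiple Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast Neely's reversible ``coffee shop'' model forgets its past. Users scan $s$ out of $m$ channels. Non-persistent users make one attempt, while persistent users move between idle, waiting, and transmitting states with arbitrary heterogeneous rates. Replacing the fluctuating success probability of a persistent user by its average gives a 3-state chain. Can the coupled system be much slower than the slowest of these chains? Let $\tau$ be the largest of their relaxation times and of the mean non-persistent service times, and let $\psi$ be the fraction of time that all channels are busy. The relaxation time of the system is shown to be at most $2\tau/(1-\psi)$. It is at least $\tau$, unless $\tau$ is attained only by one non-persistent class. In a nearly full system, users can recapture the channels they release, and this can cause an arbitrarily large slowdown. When each 3-state chain is measured by the sum of its two time constants, the worst case slowdown is exactly $2(1+\chi s/m)$ for every $m$ and $s$, where $\chi$ bounds the ratio of a user's attempt rate to the sum of its two idle/waiting switching rates.
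\end{abstract}

\section{Introduction}

Consider the ``coffee shop'' model introduced by Neely \cite{neely}. An access point has $m$ channels. A user with a file inspects $s$ of them, chosen uniformly at random, and transmits if it finds a free one. When $b$ channels are busy, the attempt succeeds with probability
\begin{equation}\label{eq:scan}
\theta(b)=1-\binom{b}{s}\Big/\binom{m}{s}.
\end{equation}
There are $k$ classes of non-persistent users. Class $i$ arrives as a Poisson process of rate $\lambda_i$, makes one attempt per arrival, and has exponential service times of rate $\mu_i$. There are also $n$ persistent users. Persistent user $j$ moves between the states Idle, Waiting, and Transmitting with rates
\begin{equation}\label{eq:diagram}
I\ \underset{\beta_j}{\overset{\alpha_j}{\rightleftarrows}}\ W\ \underset{v_j}{\overset{u_j\theta(B(t))}{\rightleftarrows}}\ T,
\end{equation}
where $B(t)$ counts the busy channels at time $t$.

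The steady state is found exactly in \cite{neely}. A customer stays for a limited time, so these formulas describe its experience only if the system settles during its stay. Diagram \eqref{eq:diagram} is called a \emph{mini-chain} in \cite{neely}, where it is stressed that all mini-chains interact through $B(t)$. This raises a question: \emph{Can the interaction make the system much slower than its slowest user?}

We measure the speed of the system by its \emph{relaxation time} $\trel$, the reciprocal of the spectral gap. To measure the speed of persistent user $j$, replace $\theta(B(t))$ in \eqref{eq:diagram} by the long term success ratio $\phi_j$ of that user. From here on, ``mini-chain'' means the resulting 3-state Markov chain. It has two time constants, the reciprocals of its nonzero decay rates. Let $\tau_j$ be the larger one and let $\sigma_j$ be their sum, so that $\tau_j\le\sigma_j\le 2\tau_j$. Define
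\begin{equation}\label{eq:defs}
\tau=\max\Big\{\max_j\tau_j,\ \max_i\frac1{\mu_i}\Big\},\qquad
\sigma=\max\Big\{\max_j\sigma_j,\ \max_i\frac1{\mu_i}\Big\},\qquad
\chi=\max_j\frac{u_j}{\alpha_j+\beta_j},
\end{equation}
and let $\psi$ be the steady state probability that all $m$ channels are busy. All of these quantities can be computed in polynomial time by the Fourier method of \cite{neely}.

The first result is that
\begin{equation}\label{eq:main1}
\tau\ \le\ \trel\ \le\ \frac{2\tau}{1-\psi}.
\end{equation}
The upper bound holds for all parameters. The lower bound holds unless the maximum defining $\tau$ is attained only by one non-persistent class. Apart from that case, the mini-chains determine the relaxation time of a system that is seldom full to within a factor of about two, however many users there are and however different their rates. The result extends to users with hyperexponential idle times and file lengths.

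The second result covers systems that may be full almost all of the time. For all parameters,
\begin{equation}\label{eq:main2}
\trel\ \le\ 2\Big(1+\frac{s}{m}\chi\Big)\sigma,
\end{equation}
and the factor $2(1+\chi s/m)$ is the best possible for every $m$, every $s$, and every positive bound on $\chi$. The slowdown has a simple cause. A user that finishes a file returns to the waiting state at a moment when a channel is certainly free. It can take that channel back many times in a row, even if its long term success ratio is close to zero. Limited scanning weakens this effect, because a lone free channel is found with probability $s/m$. In particular, $\trel\le4\sigma$ at every load when $s\le m/\chi$.

These results concern the relaxation time. They do not determine the total variation mixing time from a worst case initial state. Also, when $\psi$ is near $1$ and $\chi s/m$ is large, they give the worst case over all populations but do not determine $\trel$ for each individual population.

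\subsection{Related work}

Convergence rates for the one-class Erlang system are studied in \cite{frt}. Slow mixing caused by the conflict graph of a CSMA network is studied in \cite{zbl}\cite{zocca}. The slowdown found here needs no conflict graph. It resembles the capture effect in Ethernet \cite{ethernet}, from which we borrow the name. Spectral gaps have been compared with those of single components for Jackson networks \cite{lorek} and for the interchange process, where the two are equal \cite{clr}.

The closest results concern birth-death dynamics with repulsive interactions. They are obtained by a Bochner identity in \cite{bcdp}, and for general classes of log-concave distributions in \cite{cccyz}\cite{chenwang}. If the idle state is deleted from \eqref{eq:diagram}, this theory gives $\trel\le\max_{i,j}\{1/\mu_i,1/v_j\}$. For purely non-persistent traffic that is already better than \eqref{eq:main1}, so the new content of this paper concerns persistent users. For them, $1/v_j$ can overestimate the relaxation time by an unbounded factor when users transmit most of the time. Once the idle state is restored, Section \ref{sec:capture} shows that it can also underestimate it by an unbounded factor.

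Swap dynamics for Bernoulli variables conditioned on their sum are treated in \cite{caputo}\cite{hjj} under restrictions on the spread of the parameters. The work \cite{alv} uses marginal probabilities to speed up walks on strongly Rayleigh distributions, with bounds that are optimal up to logarithmic factors. These works have two states per site. We are not aware of earlier relaxation time bounds for the chain \eqref{eq:diagram}.

Our proof conditions on the pooled contents of two independent copies of the system, so that the user parameters cancel. Cancellations of this kind appear in the encoding argument of \cite{js} and in the exchange dynamics of \cite{cs}. The step from a coupling to a spectral gap is due to Chen \cite{chen}. The main new step is the choice of exchange rates in Lemma \ref{lem:split}, which lets us compare an exchange with both links of \eqref{eq:diagram} at once.

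\section{Single-user time scales}

This section fixes notation and proves the lower bounds.

\subsection{Markov chain model}

All rates are positive. We allow $k=0$ or $n=0$, but not both, and an empty maximum is $0$. The analysis applies to any success probability function that satisfies
\begin{align}
&1\ge\theta(0)\ge\theta(1)\ge\cdots\ge\theta(m-1)>0=\theta(m),\label{eq:a1}\\
&\theta(b-1)\le2\theta(b)\quad\forall b\in\{1,\ldots,m-1\}.\label{eq:a2}
\end{align}
Put $\theta_*=\theta(m-1)$, and put $\theta(b)=0$ for $b>m$. The function \eqref{eq:scan} satisfies \eqref{eq:a1} and has $\theta_*=s/m$. It is concave, so $2\theta(b)\ge\theta(b-1)+\theta(b+1)$, which gives \eqref{eq:a2}.

A state is $w=(x_1,\ldots,x_k;a_1,\ldots,a_n)$, where $x_i$ counts the class $i$ files in service and $a_j\in\{I,W,T\}$. Let $\busy(w)$ be the total number of files in service. The state space $\mathcal S$ consists of all $w$ with $\busy(w)\le m$. Theorem 2 of \cite{neely} states that the chain is reversible, with steady state
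\begin{equation}\label{eq:product}
p(w)=p_0\,G(\busy(w))\prod_{i=1}^k\frac{\rho_i^{x_i}}{x_i!}\prod_{j=1}^n r_j(a_j),\qquad G(b)=\prod_{l=0}^{b-1}\theta(l).
\end{equation}
Here $p_0$ normalizes, $\rho_i=\lambda_i/\mu_i$, $r_j(I)=1$, $r_j(W)=\alpha_j/\beta_j$, and $r_j(T)=\alpha_ju_j/(\beta_jv_j)$. Let $S=(X_1,\ldots,X_k;A_1,\ldots,A_n)$ have distribution $p$. Write $B=\busy(S)$, so that $\psi=P[B=m]$.

Fix a persistent user $j$. Write a state as $(a,z)$, where $a$ is the activity of user $j$ and $z$ describes everybody else. Let $|z|$ be the number of channels used in $z$. Let $\pi_j$ be the distribution of $A_j$, and let $Z_j$ have the conditional distribution of $z$ given that user $j$ is not transmitting. Define
$$\phi_j=E[\theta(|Z_j|)],\qquad \psi_j=P[|Z_j|=m],\qquad \eta_j=\frac{\theta_*\psi_j}{\phi_j}.$$
It follows from \eqref{eq:product} that
\begin{equation}\label{eq:factor}
p(a,z)=\pi_j(a)P[Z_j=z]\quad\mbox{for }a\in\{I,W\},\qquad
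p(T,z)=\pi_j(T)P[Z_j=z]\,\frac{\theta(|z|)}{\phi_j}.
\end{equation}
In particular, $\phi_j$ is the success ratio of user $j$. Summing the detailed balance equations over $z$ gives
\begin{equation}\label{eq:balance}
\alpha_j\pi_j(I)=\beta_j\pi_j(W),\qquad u_j\phi_j\pi_j(W)=v_j\pi_j(T).
\end{equation}

\begin{lem}\label{lem:psi}
For each persistent user $j$ we have $\psi_j\le\psi$ and $1+\eta_j\le1/(1-\psi)$.
\end{lem}

\begin{IEEEproof}
If $\psi=0$ then $\psi_j=\eta_j=0$, so assume $\psi>0$. Let $h_b$ be the coefficient of $t^b$ in
$$e^{(\rho_1+\cdots+\rho_k)t}\prod_{l\ne j}\big(1+r_l(W)+r_l(T)t\big),$$
with $h_{-1}=0$. Log-concavity without internal zeros is preserved by convolution \cite{hoggar}, so $(h_b)$ has this property. Hence
$$P[A_j=T\mid B=b]=\frac{r_j(T)h_{b-1}}{(1+r_j(W))h_b+r_j(T)h_{b-1}}$$
is nondecreasing in $b$ on the support of $B$. Thus $P[A_j\ne T\mid B=m]\le P[A_j\ne T]$, and Bayes' rule gives $\psi_j\le\psi$. By \eqref{eq:a1} we have $\phi_j\ge\theta_*(1-\psi_j)$, so $1+\eta_j\le1/(1-\psi_j)\le1/(1-\psi)$.
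\end{IEEEproof}

\subsection{Basic theory of relaxation times}

The facts in this paragraph are standard (see, for example, \cite{af}\cite{lp}). For a finite irreducible reversible chain with rates $q_{w,w'}$, define the \emph{Dirichlet form}
$$\D(f)=\frac12\sum_{w,w'}p(w)q_{w,w'}\big(f(w)-f(w')\big)^2.$$
The number $p(w)q_{w,w'}$ is the \emph{conductance} of the link between $w$ and $w'$. The relaxation time is the smallest constant such that
\begin{equation}\label{eq:poincare}
\Var(f(S))\le\trel\,\D(f)\quad\mbox{for all }f:\mathcal S\to\mathbb R.
\end{equation}
In steady state, the average of $f$ over a time window of length $t$ has variance at most $2\trel\Var(f(S))/t$. If the chain starts from $p$ conditioned on an event of probability $\delta$, its total variation distance from $p$ at time $t$ is at most $e^{-t/\trel}/(2\sqrt\delta)$.

For example, suppose user $j$ joins, in the idle state, a shop that has reached steady state without it. By \eqref{eq:factor}, the last bound applies with $\delta=\pi_j(I)$.

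We now split the Dirichlet form by user. Extend every $f$ by zero outside $\mathcal S$. For $g:\{I,W,T\}\to\mathbb R$ define
$$D_j^0(g)=\alpha_j\pi_j(I)\big(g(W)-g(I)\big)^2,\qquad D_j^1(g)=v_j\pi_j(T)\big(g(T)-g(W)\big)^2.$$
Let $f_j$ be the random function $a\mapsto f(a,Z_j)$, and let $S-e_i$ be $S$ with one class $i$ file removed. By \eqref{eq:factor},
\begin{equation}\label{eq:dirichlet}
\D(f)=\sum_{i=1}^k\mu_iE\Big[X_i\big(f(S)-f(S-e_i)\big)^2\Big]+\sum_{j=1}^nE\Big[D_j^0(f_j)+\frac{\theta(|Z_j|)}{\phi_j}D_j^1(f_j)\Big].
\end{equation}

\subsection{Mini-chains and lower bounds}

By \eqref{eq:balance}, mini-chain $j$ has steady state $\pi_j$ and Dirichlet form $D_j^0+D_j^1$. Its nonzero decay rates $\zeta_1\le\zeta_2$ are the roots of
\begin{equation}\label{eq:quadratic}
\zeta^2-(\alpha_j+\beta_j+u_j\phi_j+v_j)\zeta+(\alpha_ju_j\phi_j+\alpha_jv_j+\beta_jv_j)=0.
\end{equation}
Thus $\tau_j=1/\zeta_1$. Since $\pi_j$ is proportional to $(\beta_jv_j,\ \alpha_jv_j,\ \alpha_ju_j\phi_j)$, we also have
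\begin{equation}\label{eq:sigma}
\sigma_j=\frac1{\zeta_1}+\frac1{\zeta_2}=\frac{1-\pi_j(I)}{\alpha_j}+\frac{1-\pi_j(T)}{v_j}.
\end{equation}

\begin{thm}\label{thm:lower}
The relaxation time has the following lower bounds.

a) $\trel\ge\tau_j\ge\sigma_j/2$ for every persistent user $j$.

b) $\trel\ge\min\{1/\mu_i,1/\mu_l\}$ for every two distinct non-persistent classes $i$ and $l$.

In particular, $\trel\ge\tau$ unless the maximum defining $\tau$ is attained only by one non-persistent class.
\end{thm}

\begin{IEEEproof}
If $f(w)=g(a_j)$, then the variance and Dirichlet form of $f$ are those of $g$ in mini-chain $j$. Part (a) follows from \eqref{eq:poincare}.

For (b), take $f(w)=x_i/\rho_i-x_l/\rho_l$ and put $Y=X_i+X_l$. By \eqref{eq:product}, given $Y$, the variable $X_i$ is binomial with parameters $Y$ and $\rho_i/(\rho_i+\rho_l)$. Hence $E[f(S)\mid Y]=0$ and
$$\Var(f(S))=\frac{E[Y]}{\rho_i\rho_l},\qquad
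\D(f)=\frac{E[Y]}{\rho_i+\rho_l}\Big(\frac{\mu_i}{\rho_i}+\frac{\mu_l}{\rho_l}\Big)\le\max\{\mu_i,\mu_l\}\frac{E[Y]}{\rho_i\rho_l}.$$
Now apply \eqref{eq:poincare}.
\end{IEEEproof}

The exception is necessary. With $m=s=k=1$ and $n=0$ we have $\trel=1/(\lambda_1+\mu_1)$, because the state does not distinguish an old file from a new one. The exception disappears if the slowest class is recorded as two classes, assigned by coin toss.

\section{Upper bounds}

The difficulty is visible in \eqref{eq:dirichlet}. The two links of user $j$ are averaged over different distributions for the other users, so the inequality \eqref{eq:poincare} for its mini-chain cannot simply be averaged. We first bound the variance using a weight that is controlled by both distributions.

\subsection{Splitting files between two copies}

For integers $1\le y\le m$ and $y'\ge0$ define
\begin{equation}\label{eq:omega}
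\omega(y,y')=\min\Big\{1,\ \frac{\max[\theta(y'),\theta_*]}{\theta(y-1)}\Big\}.
\end{equation}
Put $\omega(0,y')=0$. In the next lemma, $H$ represents the files assigned to the first of two copies of the system, and $c$ counts the users that transmit in both.

\begin{lem}\label{lem:split}
Let $U$ be a set of size $N$, and let $c\ge0$ be an integer with $2c+N\le2m$. Let $H$ be a random subset of $U$ whose probabilities are proportional to $G(c+|H|)\,G(c+N-|H|)$. For every real function $F$ on the subsets of $U$,
\begin{equation}\label{eq:split}
\Var(F(H))\le E\Big[\omega(c+|H|,\,c+N-|H|)\sum_{e\in H}\big(F(H)-F(H\setminus\{e\})\big)^2\Big].
\end{equation}
\end{lem}

\begin{IEEEproof}
The case $N=0$ is trivial. Fix $\epsilon\in(0,\theta_*]$ and temporarily redefine $\theta(b)=\epsilon$ for all $b\ge m$. Then $\theta$ is positive and nonincreasing, every subset has positive probability, and \eqref{eq:omega} makes sense for all $y\ge1$.

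Consider the following chain on subsets. From a set of size $l$, with $y=c+l$ and $y'=c+N-l$, each member is removed at rate $\dn(l)$ and each nonmember is added at rate $\up(l)$, where
$$\dn(l)=\omega(y,y')\quad(1\le l\le N),\qquad
\up(l)=\min\Big\{\frac{\theta(y)}{\theta(y'-1)},\ \max\Big[1,\frac{\theta_*}{\theta(y'-1)}\Big]\Big\}\quad(0\le l<N).$$
We have $\up(l)/\dn(l+1)=\theta(y)/\theta(y'-1)$. So the chain is reversible for the distribution of $H$, and its Dirichlet form is the right side of \eqref{eq:split}. Because $\theta$ is nonincreasing, $\up$ is nonincreasing and $\dn$ is nondecreasing. We claim that
\begin{equation}\label{eq:merge}
\up(l)+\dn(l+1)\ge1\quad(0\le l<N),\qquad \up(l)+\dn(l)\ge1\quad(0<l<N).
\end{equation}
For the first inequality, $\up(l)\ge1$ if $\theta(y)\ge\theta(y'-1)$, and $\dn(l+1)=1$ otherwise. For the second there are four cases:
\begin{itemize}
\item If $y<y'$, then $\theta(y)\ge\theta(y'-1)$ and $\up(l)\ge1$.
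\item If $y>y'$, then $\theta(y')\ge\theta(y-1)$ and $\dn(l)=1$.
\item If $y=y'\le m-1$, then both rates are at least $\theta(y)/\theta(y-1)\ge1/2$, by \eqref{eq:a2}.
\item If $y=y'\ge m$, then $\theta(y-1)\le\theta_*$ and $\dn(l)=1$.
\end{itemize}

Call two sets $H_1,H_2$ \emph{close} if $|H_1\setminus H_2|\le1$ and $|H_2\setminus H_1|\le1$. Two distinct close sets can be moved together so that they stay close and become equal at rate at least $1$:
\begin{itemize}
\item Suppose $H_2=H_1\cup\{e\}$ and $|H_1|=l$. Add each element outside $H_2$ to both sets at rate $\up(l+1)$, and to $H_1$ alone at rate $\up(l)-\up(l+1)$. Remove each element of $H_1$ from both sets at rate $\dn(l)$, and from $H_2$ alone at rate $\dn(l+1)-\dn(l)$. These moves keep the sets close. Separately, add $e$ to $H_1$ at rate $\up(l)$ and remove it from $H_2$ at rate $\dn(l+1)$. Either move makes the sets equal.
\item Suppose $H_1=C\cup\{e_1\}$ and $H_2=C\cup\{e_2\}$ both have size $l$. Move all other elements in the same way in both sets. Send both sets to $C$ at rate $\dn(l)$, and send both to $C\cup\{e_1,e_2\}$ at rate $\up(l)$.
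\end{itemize}
In both cases \eqref{eq:merge} gives the required merging rate.

Let $L$ be the generator, and suppose $LF_0=-\zeta F_0$ with $F_0$ nonconstant. Choose close sets that maximize $\Delta=F_0(H_1)-F_0(H_2)$, so that $\Delta>0$. No joint move increases this difference, and merging reduces it to $0$. Therefore
$$-\zeta\Delta=LF_0(H_1)-LF_0(H_2)\le-\Delta.$$
The spectral gap is thus at least $1$, which proves \eqref{eq:split} for the modified $\theta$.

Finally let $\epsilon\to0$. The distribution of $H$ converges to the original one, whose normalizing sum is positive because $2c+N\le2m$. Sets with $y>m$ or $y'>m$ contribute nothing in the limit, since $\omega\le1$. For all other sets, $\omega(y,y')$ does not depend on $\epsilon$.
\end{IEEEproof}

\subsection{Splitting the variance between users}

For $g:\{I,W,T\}\to\mathbb R$ define
$$V_j^0(g)=\pi_j(I)\pi_j(W)\big(g(W)-g(I)\big)^2,\qquad
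V_j^1(g)=\sum_{a\in\{I,W\}}\pi_j(a)\pi_j(T)\big(g(T)-g(a)\big)^2.$$
Their sum is the variance of $g$ under $\pi_j$. Define the random weight
$$\kappa_j=\min\Big\{\frac{\theta(|Z_j|)}{\phi_j},\ 1+\eta_j\Big\}.$$

\begin{lem}\label{lem:variance}
For every $f:\mathcal S\to\mathbb R$,
\begin{equation}\label{eq:variance}
\Var(f(S))\le2\sum_{i=1}^kE\Big[X_i\big(f(S)-f(S-e_i)\big)^2\Big]+\sum_{j=1}^nE\Big[V_j^0(f_j)+2\kappa_jV_j^1(f_j)\Big].
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $S'=(X';A')$ be an independent copy of $S$, and put $B'=\busy(S')$. Let $\Gamma$ record the totals $N_i=X_i+X_i'$ and the unordered pairs $\{A_j,A_j'\}$. By symmetry, $f(S)$ and $f(S')$ have the same conditional distribution given $\Gamma$. Subtracting their common conditional mean and using $(a-b)^2\le2a^2+2b^2$ gives
\begin{equation}\label{eq:two}
\Var(f(S))=\tfrac12E\big[(f(S)-f(S'))^2\big]\le2E\big[\Var(f(S)\mid\Gamma)\big].
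\end{equation}

Given $\Gamma$, form a set $U$ of tokens. It has $N_i$ labeled tokens for each class $i$, and one token for each persistent user that transmits in exactly one copy. Put $N=|U|$, and let $c$ count the persistent users that transmit in both copies. Then $2c+N=B+B'\le2m$. Let $H\subseteq U$ contain the tokens of the persistent users that transmit only in $S$, together with $X_i$ tokens of each class $i$, chosen uniformly at random. For each user whose pair is $\{I,W\}$, let a bit record which of the two states belongs to $S$.

The data $\Gamma$, the set $H$, and the bits determine $(S,S')$. By \eqref{eq:product}, the probability of any one value of these data is
$$\frac{p(S)p(S')}{\prod_i\binom{N_i}{X_i}}
=\Big[p_0^2\prod_i\frac{\rho_i^{N_i}}{N_i!}\prod_jr_j(A_j)r_j(A_j')\Big]\,G(c+|H|)\,G(c+N-|H|).$$
The bracket depends only on $\Gamma$. Hence, given $\Gamma$, the set $H$ has the distribution in Lemma \ref{lem:split}, the bits are fair, and $H$ and the bits are mutually independent.

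The Efron--Stein inequality \cite{es} says that the variance of a function of independent variables is at most the sum of its expected variances in each variable separately. Apply it given $\Gamma$, and use Lemma \ref{lem:split} for the variable $H$. Let $S^j$ be $S$ with $A_j$ replaced by $A_j'$. Removing a class $i$ token from $H$ changes $S$ to $S-e_i$. Removing the token of user $j$, or flipping its bit, changes $S$ to $S^j$. The variance in a fair bit is one quarter of the squared change. With \eqref{eq:two} we obtain
\begin{align}
\Var(f(S))\le{}&2\sum_iE\Big[\omega(B,B')X_i\big(f(S)-f(S-e_i)\big)^2\Big]\nonumber\\
&+\frac12\sum_jE\Big[1_{\{\{A_j,A_j'\}=\{I,W\}\}}\big(f(S)-f(S^j)\big)^2\Big]\nonumber\\
&+2\sum_jE\Big[\omega(B,B')1_{\{A_j=T,\,A_j'\ne T\}}\big(f(S)-f(S^j)\big)^2\Big].\label{eq:three}
\end{align}
In the first line use $\omega\le1$. By \eqref{eq:factor}, the second line equals $\sum_jE[V_j^0(f_j)]$. For the third line, let $Z_j'$ be an independent copy of $Z_j$. By \eqref{eq:factor} and \eqref{eq:omega}, the term for user $j$ equals
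$$2E\Big[\frac{\min\{\theta(|Z_j|),\ \max[\theta(|Z_j'|),\theta_*]\}}{\phi_j}\,V_j^1(f_j)\Big].$$
Since $E\big[\max[\theta(|Z_j'|),\theta_*]\big]=\phi_j+\theta_*\psi_j$, the average of the fraction over $Z_j'$ is at most $\kappa_j$.
\end{IEEEproof}

\subsection{Comparison with the mini-chains}

\begin{thm}\label{thm:upper}
If $\theta$ satisfies \eqref{eq:a1}--\eqref{eq:a2}, then for all positive rates:

a) $\displaystyle\trel\le2\max\Big\{\max_i\frac1{\mu_i},\ \max_j\,(1+\eta_j)\tau_j\Big\}\le\frac{2\tau}{1-\psi}$.

b) $\trel\le2(1+\theta_*\psi\chi)\sigma$.
\end{thm}

\begin{IEEEproof}
Compare \eqref{eq:variance} with \eqref{eq:dirichlet} term by term. For class $i$ the ratio is $2/\mu_i$. For a persistent user $j$, fix the value of $Z_j$, write $g=f_j$, and drop the index $j$. Put $\vartheta=\theta(|Z_j|)/\phi_j$, so that $\kappa=\min\{\vartheta,1+\eta\}$. We must compare $V^0+2\kappa V^1$ with $D^0+\vartheta D^1$.

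For (a), inequality \eqref{eq:poincare} for the mini-chain gives $V^0+V^1\le\tau_j(D^0+D^1)$. Applying it after replacing $g(T)$ by $g(W)$ gives $V^0\le\tau_jD^0$. Put $\hat\kappa=\kappa/(1+\eta)$, which is at most $\min\{1,\vartheta\}$. Then
\begin{align*}
V^0+2\kappa V^1&\le2(1+\eta)\big[(1-\hat\kappa)V^0+\hat\kappa(V^0+V^1)\big]\\
&\le2(1+\eta)\tau_j\big[D^0+\hat\kappa D^1\big]\le2(1+\eta)\tau_j\big[D^0+\vartheta D^1\big].
\end{align*}
This proves the first inequality of (a). The second follows from Lemma \ref{lem:psi}.

For (b), put $d_0=g(W)-g(I)$, $d_1=g(T)-g(W)$, and
$$Q=\alpha\pi(I)d_0^2+\kappa v\pi(T)d_1^2\le D^0+\vartheta D^1.$$
We have
$$\pi(I)\pi(W)d_0^2\le\frac{\pi(W)}{\alpha}Q,\qquad
\kappa\pi(W)\pi(T)d_1^2\le\frac{\pi(W)}{v}Q,\qquad
\kappa\pi(I)\pi(T)(d_0+d_1)^2\le\Big(\frac{\kappa\pi(T)}{\alpha}+\frac{\pi(I)}{v}\Big)Q.$$
The last inequality is Cauchy--Schwarz if $\kappa>0$ and is trivial otherwise. Adding these, and using $\kappa\le1+\eta$ and \eqref{eq:sigma}, gives
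$$V^0+2\kappa V^1\le2\Big(\sigma_j+\frac{\eta\,\pi(T)}{\alpha}\Big)Q.$$
By \eqref{eq:balance}, $\pi(T)=\pi(W)u\phi_j/v$ and $\pi(W)=(1-\pi(T))\alpha/(\alpha+\beta)$. Hence, by Lemma \ref{lem:psi} and \eqref{eq:sigma},
$$\frac{\eta\,\pi(T)}{\alpha}=\theta_*\psi_j\cdot\frac{u}{\alpha+\beta}\cdot\frac{1-\pi(T)}{v}\le\theta_*\psi\chi\,\sigma_j.$$
This proves (b).
\end{IEEEproof}

Theorems \ref{thm:lower} and \ref{thm:upper} give \eqref{eq:main1} and \eqref{eq:main2}. With \eqref{eq:sigma}, they also give a bound for the scanning rule \eqref{eq:scan} that needs no steady state calculation:
$$\trel\le2\Big(1+\frac sm\chi\Big)\max\Big\{\max_i\frac1{\mu_i},\ \max_j\Big(\frac1{\alpha_j}+\frac1{v_j}\Big)\Big\}.$$

\subsection{More general persistent users}

Suppose user $j$ has a finite set $\mathcal O_j$ of non-transmitting states and a finite nonempty set $\mathcal T_j$ of transmitting states, with an irreducible reversible rate matrix on their union. Assume there is a state $W\in\mathcal O_j$ such that every transition between the two sets starts or ends at $W$. In the system, the rates from $W$ into $\mathcal T_j$ are multiplied by $\theta(B(t))$. In the mini-chain they are multiplied by $\phi_j$, and $\tau_j$ is the relaxation time of that chain. For example, a star centered at $W$ gives hyperexponential idle times and file lengths.

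\begin{cor}
For such users, under \eqref{eq:a1}--\eqref{eq:a2}, we have $\trel\le2\tau/(1-\psi)$. Also $\trel\ge\tau$, unless $\tau$ is attained only by one non-persistent class.
\end{cor}

\begin{IEEEproof}
Detailed balance gives \eqref{eq:product}, with $r_j$ the reversible weights of user $j$. So \eqref{eq:factor} holds with $\mathcal O_j$ and $\mathcal T_j$ in place of $\{I,W\}$ and $\{T\}$. Lemma \ref{lem:psi} holds with the total weights of these sets in place of $1+r_j(W)$ and $r_j(T)$. Let $D^0$ be the part of the mini-chain Dirichlet form from links inside $\mathcal O_j$, and let $D^1$ be the rest. Then \eqref{eq:dirichlet} and the proof that $\trel\ge\tau$ are unchanged.

Let $V^0$, $V^1$, $V^2$ be the sums of $\pi_j(a)\pi_j(a')(g(a)-g(a'))^2$ over unordered pairs with zero, one, and two members in $\mathcal T_j$. In the proof of Lemma \ref{lem:variance}, give a bit to every user whose two states are distinct and lie in the same set. These bits are again fair and independent. By \eqref{eq:factor}, the term for user $j$ in \eqref{eq:variance} becomes the expectation of $V^0+2\kappa V^1+\vartheta V^2$.

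The mini-chain satisfies $V^0+V^1+V^2\le\tau_j(D^0+D^1)$. Replacing $g$ by $g(W)$ on $\mathcal T_j$ gives $V^0\le\tau_jD^0$. Doing so on $\mathcal O_j$ gives $V^2\le\tau_jD^1$. Therefore
$$V^0+2\kappa V^1+\vartheta V^2\le2(1+\eta)\big[(1-\hat\kappa)V^0+\hat\kappa(V^0+V^1+V^2)+(\vartheta-\hat\kappa)V^2\big]\le2(1+\eta)\tau_j\big[D^0+\vartheta D^1\big],$$
and the proof ends as in Theorem \ref{thm:upper}(a).
\end{IEEEproof}

\section{Channel capture}\label{sec:capture}

Return to the 3-state model, and suppose a user finishes a file in a full system. It takes back the free channel at rate $u\theta_*$ and becomes idle at rate $\beta$. If nobody else acts in the meantime, it sends an average of $1+\theta_*u/\beta$ files before giving up the channel. Its mini-chain uses $\phi_j$ in place of $\theta_*$, and so misses these repetitions when $\phi_j$ is small. The next theorem shows that this effect accounts exactly for the factor in \eqref{eq:main2}.

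\begin{thm}\label{thm:sharp}
In (a) and (b), fix $m$, a function $\theta$ that satisfies \eqref{eq:a1}--\eqref{eq:a2}, and a number $\chi_0>0$.

a) Over all populations with $\chi\le\chi_0$, the supremum of $\trel/\sigma$ is $2(1+\theta_*\chi_0)$.

b) Over all populations with $\chi\le\chi_0$ and only persistent users, the infimum of $\trel/\sigma$ is $1/2$.

c) For each $\psi_0\in(0,1)$ there is a sequence of systems with $m=s=1$ for which $\psi\to\psi_0$ and
$$\liminf\frac{\trel}{\tau}\ge\frac{\psi_0}{2(1-\psi_0)}.$$
Thus the order $1/(1-\psi)$ in \eqref{eq:main1} cannot be improved.
\end{thm}

\begin{IEEEproof}
For (a), the upper bound is Theorem \ref{thm:upper}(b). For the lower bound take $k=0$ and $n=m+1$ identical users with
$$\alpha=M,\qquad\beta=M^2,\qquad u=\chi_0M^2,\qquad v=1,$$
and let $M\to\infty$. Then $\chi\le\chi_0$, $r(W)=1/M$, and $r(T)=\chi_0M$. Let $w_j$ be the state in which user $j$ is idle and all others transmit. By \eqref{eq:product}, a state with $i$ idle users and $d$ waiting users has probability $\Theta(M^{1-i-2d})\,p(w_1)$. Every state has $i+d\ge1$. So $p(w_j)\to1/n$, and \eqref{eq:sigma} gives $\sigma\to1/n$.

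A $T\to W$ link out of such a state has conductance $\Theta(M^{1-i-2d})$. An $I\to W$ link, which needs $i\ge1$, has conductance $\Theta(M^{2-i-2d})$. Thus all conductances are $O(1/M)$, except on the $I\to W$ links out of the states $w_j$ and on the paths
$$w_l=(T,I)\ \leftrightarrow\ (W,I)\ \leftrightarrow\ (I,I)\ \leftrightarrow\ (I,W)\ \leftrightarrow\ (I,T)=w_j\qquad(j<l).$$
Here the pair shows the states of users $j$ and $l$, and all others transmit. These paths have disjoint interiors. The four conductances on each path are $p(w_1)$ times
$$1,\qquad\frac1{\theta_*\chi_0},\qquad\frac1{\theta_*\chi_0},\qquad1.$$

Choose $g_1,\ldots,g_n$ with $\sum_jg_j=0$ and $\sum_jg_j^2=1$. Put $f=g_j$ on the two states in which $j$ is the only user not transmitting. Along each path, interpolate $f$ with increments proportional to the reciprocals of the conductances. Put $f=0$ elsewhere. This function does not depend on $M$. We have $\Var(f(S))\to1/n$ and
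$$\D(f)=p(w_1)\sum_{j<l}\frac{(g_j-g_l)^2}{2(1+\theta_*\chi_0)}+O(1/M)\ \longrightarrow\ \frac1{2(1+\theta_*\chi_0)},$$
because $\sum_{j<l}(g_j-g_l)^2=n$. By \eqref{eq:poincare}, $\liminf\trel/\sigma\ge2(1+\theta_*\chi_0)$. This proves (a).

For (b), Theorem \ref{thm:lower}(a) gives $\trel\ge\sigma/2$. A system with one persistent user is its own mini-chain. Take $\alpha=v=1$ and $u=\chi_0\beta$, and let $\beta\to0$. Both roots of \eqref{eq:quadratic} tend to $1$, so $\trel/\sigma\to1/2$.

For (c), choose $y>0$ with $2y/(1+2y)=\psi_0$. Take $k=0$ and two users with $\alpha=1$, $\beta=M^2$, $u=yM^3$, $v=M$. Then $r(W)=M^{-2}$ and $r(T)=y$, so $\psi\to\psi_0$ as $M\to\infty$. By \eqref{eq:sigma}, $\tau\le1+1/M$. Put $f=1$ on $(W,I)$, $(T,I)$, $(T,W)$, put $f=-1$ on their mirror images, and put $f=0$ on $(I,I)$ and $(W,W)$. Then $\Var(f(S))\ge\psi$. The function changes only on the six links that touch $(I,I)$ or $(W,W)$, and so
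$$\D(f)=2p(I,I)\big(1+M^{-2}+y/M\big)\le2(1-\psi)(1+o(1)).$$
Part (c) follows from \eqref{eq:poincare}.
\end{IEEEproof}

In the example for part (a), with the scanning rule \eqref{eq:scan}, each user has limiting throughput $m/(m+1)$ for every $s$. The relaxation time tends to $2(1+\chi_0s/m)/(m+1)$. So for large $\chi_0$, changing from $s=1$ to $s=m$ makes this system almost $m$ times slower and leaves its limiting throughput unchanged.

\section{Bounds for test cases}

This section applies \eqref{eq:main1} to the two test cases of \cite{neely}. Both have $s=2$, and all persistent users have $\alpha=\beta=1$ and $u=5$.
\begin{itemize}
\item Case 1 has $m=5$, one non-persistent class with $\lambda_1=1$ and $\mu_1=2$, and three persistent users with $v=10$.
\item Case 2 has $m=10$, one non-persistent class with $\lambda_1=\mu_1=1$, three persistent users with $v=10$, and three with $v=1$.
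\end{itemize}
In Table \ref{tab:cases}, the values $\phi_j$ are taken from \cite{neely}, the values $\tau_j$ come from \eqref{eq:quadratic}, and $\psi$ comes from \eqref{eq:product}. A persistent user attains $\tau$ in both cases, so the lower bound applies.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Case & $\phi_j$ & $\tau_j$ & $1/\mu_1$ & $\psi$ & Proved range for $\trel$\\ \hline
1 & 0.9674 & 0.612 & 0.5 & $6.4\times10^{-4}$ & $[0.61,\ 1.23]$\\ \hline
2 & 0.8937 and 0.9209 & 0.606 and 1 & 1 & below $10^{-5}$ & $[1,\ 2.01]$\\ \hline
\end{tabular}
\caption{Relaxation time bounds for the two test cases.}
\label{tab:cases}
\end{table}

\section{Conclusion}

This paper compared the relaxation time of the coffee shop model with the time scales of its individual users. The system is never slower than its slowest user by more than a factor $2/(1-\psi)$, and it is never faster than the mini-chain of any persistent user. A large slowdown therefore requires all channels to be busy almost all of the time. In that regime persistent users can recapture their channels, and the worst case ratio $\trel/\sigma$ is exactly $2(1+\chi s/m)$. Scanning few channels, which \cite{neely} recommends for saving energy, also limits this slowdown. It remains open to find the order of $\trel$ for each individual population in the capture regime, and to obtain comparably tight bounds on the total variation mixing time.

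\end{document}
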